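# Single Hidden Layer Networks that Compute the Stable Models of Every Propositional General Logic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The C-IL²P system translates a propositional logic program into a recurrent sigmoid network, which computes the stable model when the program is acceptable. This paper removes that restriction, keeping a single hidden layer and one state neuron per atom. We present two translations. The first uses one hidden neuron per clause and weights of polynomial bit length. Its two-valued equilibria correspond one-to-one to the stable models. In continuous time they are asymptotically stable, and every trajectory acquires the truth-values that the well-founded model assigns. The second translation uses synchronous updates and has polynomial size and polynomially bounded weights. Whenever a stable model exists, it converges to one from almost every real initial state, so it has no spurious attractors. Its expected settling time is exponential only in the number of atoms that the well-founded model leaves undefined. Analog activations are essential: unless **P** is contained in nonuniform **TC**⁰, threshold networks of constant depth and polynomial size, with one state neuron per atom, cannot have exactly the stable models as equilibria, even for stratified programs.

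**Keywords:** neural-symbolic integration, logic programming, stable models, well-founded semantics, recurrent neural networks, spurious attractors

## 1. Introduction

A long-standing goal of neural-symbolic integration is a network whose neurons stand for the atoms of a program, and whose stable states are the intended models of that program. Such a network reasons by relaxation, with no external solver.

In [1], Garcez and Zaverucha presented the C-IL²P system. Building on Hölldobler and Kalinke [2], they translated a general logic program $\mathcal P$ into a sigmoid network with one hidden layer that computes the operator $T_{\mathcal P}$. If $\mathcal P$ is acceptable, the recurrently connected network settles in its stable model [3] from any initial interpretation. They suggested a similar result for locally stratified programs. However, the fixed points of $T_{\mathcal P}$ are the *supported* models. For $\{A\leftarrow B;\ B\leftarrow A\}$, the network can hold both atoms true forever, or oscillate, although the only stable model is empty.

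This gap has persisted. Hitzler [4] approached the stable semantics through the fixpoint completion, which can be exponentially large. Aspis et al. [5] and Takemura and Inoue [6] search vector spaces for supported models. Sato et al. [7] exclude the non-stable ones with loop formulas [8], of which there can be exponentially many, and Lifschitz and Razborov [9] gave a complexity-theoretic reason for such growth. In [10], Eiter et al. presented a differentiable procedure whose binary outputs are stable models. It keeps two values per atom and starts from a prescribed state, and its success depends on learned decisions.

We show that the architecture of [1] suffices for the full stable model semantics. The sign of an activation gives the truth-value of an atom, and its magnitude can record how the atom was derived. Garcez and Zaverucha supported their use of analog neurons with a logarithmic separation from threshold neurons [11] (see [12] for recent feedforward separations). For the deductive task that they posed, we obtain a separation of linear from superpolynomial size, under a standard complexity assumption.

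Several ingredients come from earlier work. Rankings that characterize stable models are due to Elkan and Fages [13, 14], and were used in numerical encodings by Niemelä [15]. Our first network maintains derivation costs like those of Knuth [16]. The second uses stable encodings of finite-state machines, as in Omlin and Giles [17], and self-stabilization by local checking [18]. Such encodings control initial states near valid codes. A continuous device cannot eliminate metastable behavior between codes [19], and our main technical step confines that behavior to a set of measure zero. The analog satisfiability solver of [20] pursues a related aim with unbounded auxiliary variables.

In Section 2, we add one inhibitory connection per clause to the C-IL²P network, and show that suitable weights then yield the stable and well-founded semantics. In Section 3, we obtain convergence from almost every state with polynomial weights. In Section 4, we give conditional impossibility results for threshold neurons and for robust convergence from every state. Section 5 concludes.

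## 2. From Stable Models to Stable States

*Definition 1.* A general logic program $\mathcal P$ is a finite nonempty set of clauses $A\leftarrow L_1,\dots,L_j$, where $A$ is an atom and each $L_i$ is an atom $B$ or its default negation $\mathit{not}\ B$. Some atoms that head no clause may be designated *input atoms*. All others are *defined*. For a set $I$ of input atoms, $\mathcal P_I$ is $\mathcal P$ with the members of $I$ added as facts.

We evaluate input literals by $I$, and identify an interpretation with its set $M$ of true defined atoms. Delete the clauses having a negative literal false in $M$, and delete the remaining negative literals. The least model of the result is $GL(M)$, and $M$ is *stable* if $GL(M)=M$.

**Lemma 2** [13, 14]. *$M$ is a stable model of $\mathcal P_I$ iff it is a model and there is a ranking $rk:M\to\mathbb R$ with the following property. Each $A\in M$ heads a clause whose body is true and whose positive defined atoms $B$ satisfy $rk(B)<rk(A)$.*

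**Notation:** Let

- $n$ be the number of defined atoms, and $q$ the number of clauses;
- $k_C$ be the body length of clause $C$, and $k=\max(1,\max_C k_C)$;
- $\mu_A$ be the number of clauses with head $A$;
- $|\mathcal P|$ be the total number of atoms, clauses and literal occurrences;
- $\sigma(t)=1/(1+e^{-t})$, and $h=2\sigma-1$ be the bipolar activation function;
- $A_{\min}=1-1/(4k)$, and $\tau=(1-A_{\min})/2=1/(8k)$.

Norms are maximum norms and the operator norms they induce.

*Definition 3.* A *network* has an input neuron for each atom, one hidden layer, and an output neuron for each defined atom. Hidden and output neurons use $h$. Input atoms are clamped to $\pm1$ according to $I$. Each output feeds the corresponding input with weight 1, and we call this pair a *state neuron*. The network thus defines a map $F(x)=h(\Phi(x))$ on states $x\in[-1,1]^n$, where $\Phi$ is the vector of output potentials. It runs *synchronously* by $x\mapsto F(x)$, or in *continuous time* by $\dot x=F(x)-x$. In both cases an *equilibrium* is a solution of $F(x)=x$.

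A state *represents* $M$ if $x_A\ge A_{\min}$ for $A\in M$ and $x_A\le-A_{\min}$ otherwise. Such a state is *two-valued*.

The idea of the first translation is that a clause should support its head only while its body is more strongly true than the head. The atoms of a positive loop cannot all be more strongly true than one another.

**Translation Algorithm I.**

1. Calculate $\varepsilon=(4k)^{-(n+2)}$ and $W=(12nkq/\varepsilon)^2$.
2. For each clause $C$, with head $A$:

   (a) Add a hidden neuron with threshold $W(k_C-\frac12+\varepsilon)$.

   (b) Connect its body atoms to it, with weight $W$ for positive literals and $-W$ for negative ones.

   (c) Connect the input neuron $A$ to it with weight $-W/2$. Weights on the same connection are added.

   (d) Connect it to the output neuron $A$ with weight $W$.
3. Give each output neuron $A$ the threshold $W(1-\mu_A)$.

Step 2(c) is the only change to the wiring of [1]. Call the result $\mathcal N_1$.

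For the analysis, write $y_A=(1-x_A)/2$ for the degree of falsity of $A$. Put $f(B)=y_B$ and $f(\mathit{not}\ B)=1-y_B$. In a two-valued state, true literals have $f\le\tau$ and false ones have $f\ge1-\tau$. In these coordinates $F$ becomes the map $Y$ given by

$$Y_A=\sigma\Big(W\Big(1-2\sum_{C\text{ with head }A}\sigma(Wd_C)\Big)\Big),\qquad d_C=y_A-\varepsilon-2\sum_{L\in\mathrm{body}(C)}f(L).$$

Since $n\ln(12kqW^2)\le5n\ln\sqrt W\le5n\sqrt W\le W\varepsilon/2$, we have

$$e^{W\varepsilon/2}\ge(12kqW^2)^n.\tag{1}$$

In particular $\sigma(W\varepsilon)\ge3/4$ and $q\sigma(-W\varepsilon/2)\le1/4$. Also $\sigma(-W/2)\le\varepsilon/2$. Call $C$ *idle* if $d_C\le-\varepsilon/2$. It follows that

$$d_C\ge\varepsilon\text{ for some clause with head }A\ \Longrightarrow\ Y_A\le\varepsilon/2,\tag{2}$$

$$\text{all clauses with head }A\text{ are idle}\ \Longrightarrow\ Y_A\ge1-\varepsilon/2.\tag{3}$$

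Finally, put $\alpha_j=(4k)^j\varepsilon$. Then $\alpha_n<\tau$ and $\alpha_{j+1}\ge2\varepsilon+2k\alpha_j$. By Eq. (2), for a clause $C$ with head $A$,

$$y_A\ge\alpha_{j+1}\text{ and }f(L)\le\alpha_j\text{ for all }L\in\mathrm{body}(C)\ \Longrightarrow\ Y_A\le\varepsilon/2.\tag{4}$$

**Theorem 4.** *For every $\mathcal P$ and $I$, each two-valued equilibrium of $\mathcal N_1$ represents a stable model of $\mathcal P_I$ and is asymptotically stable in continuous time. Each stable model is represented by exactly one equilibrium.*

**Proof:** ($\rightarrow$) Let $y=Y(y)$ represent $M$. A clause with true body and false head $A$ would have $d_C\ge1-\tau-\varepsilon-2k\tau\ge\varepsilon$. Eq. (2) would then give $y_A\le\varepsilon/2$, a contradiction. So $M$ is a model.

A clause that is not idle satisfies $y_A>2\sum_Lf(L)$. Hence its body is true, its head $A$ is in $M$, and its positive atoms satisfy $y_B<y_A$. By Eq. (3), each $A\in M$ heads such a clause. Lemma 2, with $rk=y$, shows that $M$ is stable.

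Consider now the Jacobian of $Y(y)-y$ at this equilibrium:

$$J=-\mathrm{Id}-\sum_Cp_C\,\mathbf e_{\mathrm{head}(C)}(\nabla d_C)^{T},\qquad0\le p_C\le W^2e^{-W|d_C|},$$

where the $\mathbf e_A$ are the unit vectors. The absolute values of the entries of $\nabla d_C$ sum to at most $3k$. Put $E=3kqW^2$, and write $J=J_0+J_1$, where $J_1$ collects the idle clauses. Then $\|J_1\|\le Ee^{-W\varepsilon/2}$.

List the atoms outside $M$ first, followed by those of $M$ in increasing order of $y$. In a clause that is not idle, all defined body atoms precede the head. So $J_0$ is lower triangular, with diagonal entries at most $-1$ and off-diagonal part of norm at most $E$.

Apply the similarity that multiplies entry $(i,j)$ by $(4E)^{j-i}$. The off-diagonal part of $J_0$ now has norm at most $1/4$, and by Eq. (1) so does $J_1$. By Gershgorin's theorem, every eigenvalue of $J$ has real part at most $-1/2$. The equilibrium is therefore asymptotically stable, and $\det(-J)>0$.

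($\leftarrow$) Let $M$ be stable, and take a ranking with values in $\{1,\dots,n\}$. Define

$$R=\{y\in[0,1]^n:\ y_A\le\alpha_{rk(A)}\text{ for }A\in M,\quad y_A\ge1-\varepsilon\text{ for }A\notin M\}.$$

Every point of $R$ represents $M$. In any state representing $M$, a clause with head $A\notin M$ has a false literal and is idle, so $Y_A\ge1-\varepsilon/2$. This fact, Eq. (4) and induction on rank show that every equilibrium representing $M$ lies in $R$.

The same two facts, with $0<Y_A<1$, show that $Y(y)-y$ points strictly inward on every face of $R$. Thus $y-Y(y)$ has Brouwer degree 1 on $R$. All its zeros there have positive Jacobian determinant, so there is exactly one. □

*Example 5.* Let $\mathcal P=\{A\leftarrow B;\ B\leftarrow A;\ A\leftarrow D\}$, with input atom $D$. If $D$ is true, the two-valued equilibrium has $y_A\approx\varepsilon$ and $y_B\approx3\varepsilon$. If $D$ is then made false, the network of [1] continues to hold $A$ and $B$ true. In $\mathcal N_1$ this would require both $y_A>2y_B$ and $y_B>2y_A$, so the conclusions are withdrawn.

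We now allow arbitrary initial states. A set $U$ of defined atoms is *unfounded* with respect to a set $S$ of literals if each clause with head in $U$ has a body literal whose complement is in $S$, or a positive body atom in $U$. The *well-founded model* [21] is obtained from the true input literals by repeating two steps:

(a) Add the head of a clause whose body is contained in $S$.

(b) Add $\mathit{not}\ A$ for every $A$ in an unfounded set.

At most $n$ steps add something. Every stable model agrees with the resulting literals. For stratified programs no atom remains undefined, and the result is the unique stable model [21].

**Theorem 6.** *Run $\mathcal N_1$ in continuous time from any state. At all times $t\ge n\ln(2/\varepsilon)=O(n^2\log4k)$, atoms true in the well-founded model of $\mathcal P_I$ have activation at least $A_{\min}$, and atoms false in it have activation at most $-A_{\min}$.*

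**Proof:** Put $t_0=\ln(2/\varepsilon)$, and let $S_j$ be the set of literals after $j$ steps. We show by induction that $f(L)\le\alpha_j$ for $L\in S_j$ and $t\ge jt_0$. This is clear for $j=0$. Suppose it holds for $j$, and consider times $t\ge jt_0$.

Suppose step (a) adds $A$. By Eq. (4), $\dot y_A\le\varepsilon/2-y_A$ whenever $y_A\ge\alpha_{j+1}$. Hence $y_A\le\alpha_{j+1}$ within a further time $t_0$, and it remains so.

Suppose step (b) uses $U$. Put $m(t)=\min_{A\in U}y_A(t)$, and let $A$ attain the minimum. Every clause with head $A$ has a literal with $f\ge1-\alpha_j$, or a positive atom with $y_B\ge y_A$. In either case it is idle. By Eq. (3), the Lipschitz function $m$ satisfies $\dot m\ge1-\varepsilon/2-m$ almost everywhere. After a further time $t_0$, we therefore have $1-m\le\varepsilon$ permanently. □

**Corollary 7.** *$M$ is a stable model of $\mathcal P_I$ iff some continuous-time trajectory of $\mathcal N_1$ represents $M$ at all sufficiently large times.*

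**Proof:** One direction follows from Theorem 4. For the other, Eq. (2) would drive the head of a violated clause to true, so $M$ is a model and $GL(M)\subseteq M$. The set $M\setminus GL(M)$ is unfounded with respect to the literals true in $M$. The argument for step (b), with $\tau$ in place of $\alpha_j$, drives its members to false. So it is empty. □

*Remark 1.* $\mathcal N_1$ has $q$ hidden neurons and $O(|\mathcal P|)$ connections. Its weights have polynomial bit length but exponential magnitude. When the well-founded model leaves atoms undefined, we have not excluded oscillations or attractors that are not two-valued. The next translation removes both limitations, using a larger hidden layer.

## 3. Deduction from Almost Every Initial State

All networks in this section run synchronously, as in [1].

**Theorem 8.** *There are a polynomial $p=p(|\mathcal P|)$ and a polynomial-time translation of general logic programs $\mathcal P$ into networks $\mathcal N_2$, with at most $p$ hidden neurons and with weights and thresholds bounded by $p$, such that for every $I$:*

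*(i) Every asymptotically stable equilibrium represents a stable model of $\mathcal P_I$. Every stable model is represented by such an equilibrium, reached from its own $\pm1$ vector.*

*(ii) If $\mathcal P_I$ has a stable model, then Lebesgue-almost every initial state in $[-1,1]^n$ converges to one of these equilibria.*

*(iii) In that case, let $\nu$ be the number of atoms undefined in the well-founded model. For every $m\ge1$, a uniformly random initial state reaches its final truth-values within $m+p2^{\nu}$ steps with probability at least $1-2^{-m}$.*

*These properties persist if every weight and threshold between the layers, including the zero weights, is changed by at most $1/p$.*

We first construct a finite dynamics in which each neuron takes polynomially many levels. We then realize it by a network that sends almost every real state to a neighborhood of those levels.

Let $\Lambda$ be the least integer with $h(\Lambda-2)\ge A_{\min}$, so that $\Lambda=O(\log4k)$. For an integer $Q\ge2$, put $\rho=1/Q$ and

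$$Z=\{s\Lambda+j\rho:\ s=\pm1,\ 0\le j<Q\}\subset\rho\mathbb Z,\qquad\bar Z=Z\cup\{-\infty,+\infty\}.$$

These *levels* are values of the potential, and we set $h(\pm\infty)=\pm1$. The signs of $z\in\bar Z^n$ specify an interpretation.

*Definition 9.* A *register map* is a map $G:\bar Z^n\to Z^n$, depending also on the inputs, each of whose coordinates is a sum of terms of two kinds:

- a function of at most two variables, each a coordinate of $z$ or an input;
- a constant times the indicator that a given clause is violated.

It is *polynomial* if $Q$, the number of terms and their magnitudes are polynomially bounded in $|\mathcal P|$, and the terms can be tabulated in polynomial time.

**Lemma 10.** *Every $\mathcal P$ has a polynomial register map with the following properties for every $I$. The signs of each fixed point form a stable model. The $\pm\infty$ vector of a stable model leads to a fixed point with the same signs. If a stable model exists, every $z$ leads to a fixed point within $2^\nu\,\mathrm{poly}(|\mathcal P|)$ steps.*

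**Proof:** Regard $z_A=s\Lambda+j\rho$ as a cell holding a sign and a tuple of fields, encoded by $j$ in mixed radix. The fields are a rank $rk_A\in\{0,\dots,n\}$, a clause $c_A$, a guess bit and constantly many scratch bits. Further fields, used only in the first cell, are a program counter, constantly many registers of polynomial range, and a *defect register* $v$. We make $v$ the least significant digit. Let $Q$ be the product of all the ranges, so that every level encodes a tuple.

Let $D(z)$ be the total number of:

1. violated clauses;
2. true atoms $A$ such that $c_A$ does not have head $A$;
3. pairs $(A,B)$, with $A$ true, such that $B$ occurs in a false body literal of $c_A$, or is a positive defined body atom of $c_A$ with $rk_B\ge rk_A$.

This is a sum of polynomially many terms of the allowed kinds. By Lemma 2, $D(z)=0$ implies that the signs form a stable model.

At every step, $G$ writes $D(z)$ into $v$ and executes the instruction indicated by the program counter. An instruction accesses only the first cell and at most one other cell or input. Arithmetic is modulo the relevant range, so instructions are defined on all contents. A *round* consists of the following fixed sequence.

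(a) Compute, from cleared scratch bits, $T=GL^{2n}(\emptyset)$ and $U=GL(T)\setminus T$. These are the true and the undefined atoms of the well-founded model [22].

(b) Increment the binary number formed by the guess bits of $U$, modulo $2^{|U|}$. Make true exactly the atoms of $T$ and those atoms of $U$ whose guess bit is 1.

(c) For the interpretation $M$ given by the signs, compute $GL(M)$ afresh in the scratch bits. When an atom is first derived, record the clause used, and record its position in the order of derivation as its rank.

(d) Wait one step, so that $v$ reflects the new ranks and clauses.

(e) If $v=0$, remain at this instruction. Otherwise return to (a).

An evaluation of $GL$ takes $n$ passes through the clauses, reading one literal at a time into an accumulator. It needs constantly many bits per atom. The increment takes one pass with a carry bit. So a round has polynomially many instructions of the stated form. We read $\pm\infty$ as the corresponding sign with a fixed tuple, whose program counter is at the start of (c).

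For every cell $A$ other than the first, $G_A$ depends only on $z_1$ and $z_A$. The first coordinate is $\rho D(z)$ plus a sum over atoms $B$ of functions of $z_1$ and the cell or input $B$. The term for $B$ vanishes unless the current instruction addresses $B$. Hence $G$ is a polynomial register map.

At a fixed point the counter is at (e) and $v=D(z)=0$, so the signs form a stable model. Conversely, if $M$ is stable at the start of (c), then (c) makes $D=0$, and a fixed point is reached at (e).

From any state, polynomially many steps lead to a fixed point or to the start of a round. Successive complete rounds then run through all $M$ with $T\subseteq M\subseteq T\cup U$. There are $2^\nu$ of them, and they include every stable model. □

To realize $G$, we add an *alarm* to all output potentials. It is negligible near valid levels, and elsewhere it drives the network to the all-true vertex, which is itself a valid code. By continuity, some states trigger the alarm only partly. We show that a partial alarm expands distances so strongly that almost no trajectory can keep triggering one.

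**Notation:** Let

- $\Delta$ be the least distance between distinct points of $h(\bar Z)$;
- $r=\Delta^2/32$ and $\eta=r/4$, noting that $r\le\rho/8$;
- $\Gamma$ be the least integer with $\Gamma\ge3\Lambda+4$ and $1-h(\Gamma-1)\le r$;
- $\gamma=h'(\Gamma)$, the minimum of $h'$ on $[-\Gamma,\Gamma]$;
- $n_0=n(8Q+4)+1$.

For a polynomial register map, $\Gamma=O(\log|\mathcal P|)$, and $1/r$, $1/\gamma$ and $n_0$ are polynomially bounded.

The *core* of $z\in Z$ is $[z-r,z+r]$. Its *lower margin* is $[z-2r,z-r]$, and its *upper margin* is $[z+r,z+2r]$. The level $+\infty$ has core $[\Gamma-r,+\infty]$ and only a lower margin, $[\Gamma-2r,\Gamma-r]$. The level $-\infty$ is treated symmetrically. A *window* is a core together with its margins. We use the same words for the images of these intervals under $h$.

The windows are disjoint, and the intervals between them are *gaps*. An activation in the window of $z$ is within $r$ of $h(z)$, and has absolute value at least $A_{\min}$. For $z\in\bar Z^n$, let $X(z)$ be the set of states whose coordinates lie in the respective cores, and let $X=\bigcup_zX(z)$.

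**Translation Algorithm II.** We describe hidden neurons by $\sigma=(1+h)/2$. The gain $K$ is chosen last.

1. For a term depending on variables $A$ and $B$, consider the form $\xi=x_A+(\Delta/4)x_B$. Its values at the pairs of exact levels are at least $\Delta^2/4$ apart. List them increasingly, with corresponding term values $\phi_0,\phi_1,\dots$, and let $\theta_j$ be the midpoint between values $j-1$ and $j$. Replace the term by
$$\phi_0+\sum_{j\ge1}(\phi_j-\phi_{j-1})\,\sigma(K(\xi-\theta_j)).$$
For a term of one variable, use $\xi=x_A$.
2. Replace the violation indicator of a clause with head $A$ by $\sigma\big(K(\frac12-f(\mathit{not}\ A)-\sum_Lf(L))\big)$, where $L$ ranges over the body.
3. Let $S(x)$ be the vector obtained from $G$ by these replacements. Take a polynomial bound $S_{\max}\ge\|S(x)\|$, valid for all $x$ and $K$, and put $H=3(S_{\max}+\Gamma+1)$.
4. With $(b,b')$ ranging over the gaps in $[-1,1]$, put
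$$\psi(t)=H\sum_{(b,b')}\big[\sigma(K(t-b))-\sigma(K(t-b'))\big].$$
5. Set $\Phi(x)=S(x)+\big(\sum_A\psi(x_A)\big)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

This is a network with one hidden layer of polynomial size.

**Lemma 11.** *Let $G$ be a polynomial register map. For a suitable polynomially bounded $K$, this network, and every network within a suitable inverse-polynomial distance in its weights and thresholds, satisfy:*

*(i) $F$ maps each $X(z)$ into the interior of $X(G(z))$, with Lipschitz constant at most $1/2$.*

*(ii) For uniform $x\in[-1,1]^n$ and $m\ge1$, $\Pr[F^m(x)\notin X]\le2^{-m}$.*

**Proof:** *The form of the map.* A *piece* is a box of states in which each coordinate ranges over one core or one margin. It determines a vector of levels $z$.

Put $\psi_0=0$ on a core. On a margin adjoining the gap endpoint $b$, put $\psi_0(t)=H\sigma(-K|t-b|)$. This function increases on upper margins, decreases on lower margins, and satisfies

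$$|\psi_0'|\ge K\psi_0/2.\tag{5}$$

On each piece, define $a(x)=\sum_A\psi_0(x_A)$. We claim that on each piece

$$\Phi(x)=G(z)+a(x)\mathbf 1+e(x),\qquad\|e(x)\|\le\eta,\quad\|De(x)\|\le\eta.\tag{6}$$

Indeed, $\xi$ is within $2r=\Delta^2/16$ of its value at the exact levels, so it is at least $\Delta^2/16$ from every $\theta_j$. In step 2, the sum of the falsities is at most $(k+1)\tau\le1/4$ if the clause is violated, and at least $7/8$ otherwise. In step 4, a coordinate is at least $\gamma r$ from every gap endpoint, except the one accounted for in $\psi_0$. Thus $e$ and $De$ are bounded by $K\,\mathrm{poly}(|\mathcal P|)\exp(-K/\mathrm{poly}(|\mathcal P|))$, with polynomials independent of $K$.

Choose $K$ polynomially large, so that these errors are at most $\eta/2$, so that $\psi\ge H/3$ in every gap, and so that

$$\lambda:=K\gamma r/(8n)\ \ge\ 4\Gamma n_0.\tag{7}$$

The second requirement can be met because every summand of $\psi$ is positive, and is at least $1/2-e^{-K\gamma r}$ on its own gap.

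All weights are now polynomially bounded. So $\Phi$ and $D\Phi$ have polynomial Lipschitz constants as functions of nearby weights and thresholds, uniformly on the cube. A small enough inverse-polynomial perturbation changes each by at most $\eta/2$, and Eq. (6) holds for the perturbed network too.

On $X(z)$ we have $a=0$. Since $h'\le1/2$, Eq. (6) proves (i). In particular $F(X)\subseteq X$.

If a coordinate lies in a gap, all output potentials are at least $H/3-S_{\max}-\eta\ge\Gamma$, so $F(x)\in X$. The same holds on a piece when $a(x)\ge2\Gamma$. When $a(x)\le r/2$, we have $F(x)\in X(G(z))$. Therefore

$$F(x)\notin X\ \Longrightarrow\ x\text{ lies in a piece and }r/2<a(x)<2\Gamma.\tag{8}$$

*Expansion.* A *diagonal curve* is a curve $x(t)=h(u(t))$, with $t$ in a subinterval of $(r/2,2\Gamma)$, where

$$u(t)=g+t\mathbf 1+w(t),\qquad g\in Z^n,\quad w\in C^1,\quad\|w(t)\|\le\eta,\quad\|w'(t)\|\le1/2.$$

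Every $u_A$ increases with speed between $1/2$ and $3/2$. It passes each of the $8Q+4$ margin endpoints at most once. Apart from finitely many points, the curve therefore splits into at most $n_0$ arcs, each of which lies in one piece or has a coordinate in a gap.

*No piece met by a diagonal curve has both an upper and a lower margin.* To see this, note that the curve never meets the window of $-\infty$, and that its potentials differ from one another by less than $2\Lambda+2$. As $\Gamma\ge3\Lambda+4$, either all coordinates are in the window of $+\infty$, which has no upper margin, or all are in finite windows. In the latter case, $u_A-u_B$ is within $2\eta$ of $\rho\mathbb Z$. If $u_A$ were in an upper margin and $u_B$ in a lower one, their difference would lie in $\rho\mathbb Z+[2r,4r]$. Since $\rho\ge8r$, this set is at distance $2r>2\eta$ from $\rho\mathbb Z$, a contradiction.

Consequently there is no cancellation in the derivative of $a(x(t))$. On an arc in a piece, this function is identically zero or strictly monotone. In the second case, Eq. (5) gives

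$$\Big|\frac{d}{dt}a(x(t))\Big|\ge\frac K2\cdot\frac\gamma2\cdot a(x(t))\ge\lambda\qquad\text{wherever }a(x(t))>r/2.$$

Restrict the arc to the interval on which $r/2<a<2\Gamma$, and parametrize it by $a$. By Eq. (6), its image under $F$ is again a diagonal curve, since the error term has derivative of norm at most $\eta/\lambda\le1/2$.

Let $\ell_m$ be the supremum, over diagonal curves, of the measure of $\{t:F^m(x(t))\notin X\}$. Then $\ell_0\le2\Gamma$. The invariance of $X$, Eq. (8) and a change of variables on each arc give

$$\ell_m\le(n_0/\lambda)\,\ell_{m-1},\qquad\text{and hence}\qquad\ell_m\le2\Gamma(n_0/\lambda)^m.\tag{9}$$

*From curves to volume.* Suppose $F^m(x)\notin X$, with $m\ge1$. We may disregard states having a coordinate at a margin endpoint. By Eq. (8), some $x_A$ lies in a margin and has $\psi_0(x_A)>r/(2n)$.

Fix $A$, that margin, and all the other coordinates. The conditions $\psi_0(x_A)>r/(2n)$ and $r/2<a(x)<2\Gamma$ define an interval of values of $x_A$. On it, $|\partial a/\partial x_A|\ge Kr/(4n)\ge\lambda$. As before, its image under $F$, parametrized by $a$, is a diagonal curve. So the values in this interval with $F^m(x)\notin X$ have measure at most $\ell_{m-1}/\lambda$.

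There are $n(4Q+2)\le n_0$ choices of atom and margin. By Fubini's theorem and Eqs. (7) and (9),

$$\Pr[F^m(x)\notin X]\le(n_0/\lambda)\,\ell_{m-1}\le2\Gamma(4\Gamma)^{-m}\le2^{-m}.\qquad\square$$

**Proof of Theorem 8:** Apply Lemma 11 to the map of Lemma 10. The tolerance to perturbations allows us to round all weights to $O(\log|\mathcal P|)$ bits, so the translation takes polynomial time.

A trajectory that enters $X(z)$ subsequently visits $X(G(z))$, $X(G^2(z))$, and so on. If $G(z)=z$, then $F$ contracts $X(z)$ into its interior. That box contains a unique equilibrium, which is asymptotically stable, attracts the whole box, and represents a stable model.

By Lemma 11(ii), almost every trajectory enters $X$, and it does so within $m$ steps with probability at least $1-2^{-m}$. Lemma 10 now gives (ii) and (iii). The $\pm1$ vector of a stable model lies in the box of its $\pm\infty$ vector, which gives the second half of (i).

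Finally, the basin of an asymptotically stable equilibrium has positive measure. So some trajectory converging to it enters the closed invariant set $X$, and the equilibrium lies in some $X(z)$. The boxes are disjoint, so $G(z)=z$, and the equilibrium represents a stable model. □

*Remark 2.* The network $\mathcal N_2$ carries out a search, and we claim no speed-up over symbolic solvers. One stable model may be represented by several of its equilibria. For stratified programs $\nu=0$, so the expected settling time is polynomial for every input.

## 4. Negative Results

Both translations store information in the magnitudes of activations. We now show that two values per atom are not enough. A *threshold network* is defined as in Definition 3, but with states in $\{-1,1\}^n$, binary threshold neurons, arbitrary real weights and possibly several hidden layers. Nonuniform **TC**⁰ is the class of languages having threshold circuits of constant depth and polynomial size. The following argument adapts that of Lifschitz and Razborov [9].

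**Theorem 12.** *Suppose that every stratified program $\mathcal P$ has a threshold network of constant depth and polynomial size whose equilibria, for every $I$, are exactly the stable models of $\mathcal P_I$. Then* **P** *is contained in nonuniform* **TC**⁰.

**Proof:** A language in **P** has polynomial-size circuits of binary AND and OR gates over input literals. Introduce a defined atom for each gate, and let $O$ be the output gate. For an AND gate $A$ with arguments $L_1,L_2$, write $A\leftarrow L_1,L_2$. For an OR gate, write $A\leftarrow L_1$ and $A\leftarrow L_2$. Add $A\leftarrow O$ for every gate $A$. Only input atoms are negated, so the program is stratified.

If the circuit accepts $I$, the stable model contains every gate. If it rejects $I$, the stable model consists of the gates evaluating to true, and omits $O$. So the circuit accepts iff the all-true state is an equilibrium. Fix the network's state to all-true and take the conjunction of its outputs. This is a threshold circuit of constant depth and polynomial size for the language. □

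*Remark 3.* For networks with one hidden neuron per clause that compute $T_{\mathcal P'}$, where $\mathcal P'$ is any program over the same atoms, the bound is unconditional. The resulting circuit is an AND of ORs of ANDs. Such circuits need size $2^{\Omega(\sqrt m)}$ for the parity of $m$ bits [23], while $\mathcal N_1$ has $O(m)$ connections for the corresponding program. Both lower bounds concern networks without auxiliary state neurons, since such neurons could store ranks in binary.

We next show that the exceptional set in Theorem 8 is unlikely to be removable, even when the stable model is unique. The use of equilibria as certificates follows Bruck and Goodman [24].

**Theorem 13.** *Unless* **coNP** ⊆ **NP**/poly, *no polynomial-time translation into networks with polynomially bounded weights has the following property for a polynomial $p$. Whenever $\mathcal P$ has exactly one stable model, every network within $1/p$ of its translation converges from every initial state to a state representing that model.*

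**Proof:** Assume such a translation, and consider programs without input atoms. A *certificate* is a rational vector $u$ such that $\{A:u_A>0\}$ is not a stable model and the residual $\|\Phi(h(u))-u\|$ is small. In polynomial time we can test the first condition, accept residuals at most $1/(2p)$, and reject residuals above $1/p$.

If there is no stable model, Brouwer's theorem gives a fixed point of $\Phi\circ h$. Rounding it gives an accepted certificate of polynomial length.

If there is exactly one stable model, no certificate is accepted. Otherwise, changing the output thresholds by at most $1/p$ would make $h(u)$ an equilibrium that does not represent that model.

A CNF formula translates into a program whose stable models correspond one-to-one to its satisfying assignments. Use $A\leftarrow\mathit{not}\ A'$ and $A'\leftarrow\mathit{not}\ A$ for each variable. For each disjunction, use a clause with a new head $B$, whose body is $\mathit{not}\ B$ together with the literals stating that the disjunction is false.

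The randomized reduction of Valiant and Vazirani [25] preserves unsatisfiability, and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Polynomially many repetitions, with random bits fixed as advice, give at least one success for every satisfiable formula of a given length. A formula is then unsatisfiable iff all the resulting programs have accepted certificates. Hence **coNP** ⊆ **NP**/poly. □

## 5. Future Work and Conclusion

It remains open whether one network can combine the linear size of $\mathcal N_1$ with the polynomial weights and global convergence of $\mathcal N_2$. Disjunctive programs, for which checking stability is harder, would also require new ideas.

Another question concerns learning, about which we have proved no guarantee. The two-valued equilibria of $\mathcal N_1$ have nonsingular Jacobians, so they depend smoothly on the weights, and gradients through them are well defined. It would be interesting to know when following these gradients revises a program correctly.

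We have shown that recurrent sigmoid networks with one hidden layer and one state neuron per atom capture the stable model semantics of all propositional general logic programs. With weights of polynomial bit length, one hidden neuron per clause makes the two-valued equilibria coincide with the stable models. With polynomial size and weights, almost every trajectory finds a stable model whenever there is one. Under a standard complexity assumption, threshold networks of the same kind can do neither. The analog neurons that C-IL²P introduced for learning thus also allow it to carry out the full deductive task.

## References

1. A.S. d'Avila Garcez and G. Zaverucha, "The connectionist inductive learning and logic programming system," *Applied Intelligence*, vol. 11, pp. 59–77, 1999.
2. S. Hölldobler and Y. Kalinke, "Toward a new massively parallel computational model for logic programming," in *Proc. ECAI Workshop on Combining Symbolic and Connectionist Processing*, 1994.
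3. M. Gelfond and V. Lifschitz, "The stable model semantics for logic programming," in *Proc. ICLP/SLP*, pp. 1070–1080, 1988.
4. P. Hitzler, "Corollaries on the fixpoint completion: Studying the stable semantics by means of the Clark completion," arXiv:cs/0402013, 2004.
5. Y. Aspis, K. Broda, A. Russo, and J. Lobo, "Stable and supported semantics in continuous vector spaces," in *Proc. KR*, 2020.
6. A. Takemura and K. Inoue, "Gradient-based supported model computation in vector spaces," in *Proc. LPNMR*, 2022.
7. T. Sato, A. Takemura, and K. Inoue, "Towards end-to-end ASP computation," arXiv:2306.06821, 2023.
8. F. Lin and Y. Zhao, "ASSAT: Computing answer sets of a logic program by SAT solvers," *Artificial Intelligence*, vol. 157, pp. 115–137, 2004.
9. V. Lifschitz and A. Razborov, "Why are there so many loop formulas?" *ACM Transactions on Computational Logic*, vol. 7, pp. 261–268, 2006.
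10. T. Eiter, K. Inoue, and S. Moriyama, "Neural decision-propagation for answer set programming," arXiv:2605.01797, 2026.
11. B. DasGupta and G. Schnitger, "Analog versus discrete neural networks," *Neural Computation*, vol. 8, pp. 805–818, 1996.
12. J. Li, D. Reichman, R. Williams, and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910, 2026.
13. C. Elkan, "A rational reconstruction of nonmonotonic truth maintenance systems," *Artificial Intelligence*, vol. 43, pp. 219–234, 1990.
14. F. Fages, "Consistency of Clark's completion and existence of stable models," *Methods of Logic in Computer Science*, vol. 1, pp. 51–60, 1994.
15. I. Niemelä, "Stable models and difference logic," *Annals of Mathematics and Artificial Intelligence*, vol. 53, pp. 313–329, 2008.
16. D.E. Knuth, "A generalization of Dijkstra's algorithm," *Information Processing Letters*, vol. 6, pp. 1–5, 1977.
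17. C.W. Omlin and C.L. Giles, "Constructing deterministic finite-state automata in recurrent neural networks," *Journal of the ACM*, vol. 43, pp. 937–972, 1996.
18. B. Awerbuch, B. Patt-Shamir, and G. Varghese, "Self-stabilization by local checking and correction," in *Proc. FOCS*, pp. 268–277, 1991.
19. L.R. Marino, "General theory of metastable operation," *IEEE Transactions on Computers*, vol. C-30, pp. 107–115, 1981.
20. M. Ercsey-Ravasz and Z. Toroczkai, "Optimization hardness as transient chaos in an analog approach to constraint satisfaction," *Nature Physics*, vol. 7, pp. 966–970, 2011.
21. A. Van Gelder, K.A. Ross, and J.S. Schlipf, "The well-founded semantics for general logic programs," *Journal of the ACM*, vol. 38, pp. 620–650, 1991.
22. A. Van Gelder, "The alternating fixpoint of logic programs with negation," *Journal of Computer and System Sciences*, vol. 47, pp. 185–221, 1993.
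23. J. Håstad, "Almost optimal lower bounds for small depth circuits," in *Proc. STOC*, pp. 6–20, 1986.
24. J. Bruck and J.W. Goodman, "On the power of neural networks for solving hard problems," *Journal of Complexity*, vol. 6, pp. 129–135, 1990.
25. L.G. Valiant and V.V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, vol. 47, pp. 85–93, 1986.
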